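\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\allowdisplaybreaks

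\begin{document}
\title{A Lyapunov exponent criterion for the strong turnpike property in a class of nonlinear stochastic backward optimal problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the long time behavior of nonlinear, nonconvex control problems for backward stochastic differential equations with an arbitrary square integrable terminal state. The problems are smooth, compactly supported perturbations, of any size, of a controllable linear-quadratic problem with positive definite weights. The generator does not depend on $Z$, its nonlinearity acts through the control matrix, and the linear cost coefficient of $Z$ has full row rank. In this class the weak turnpike property, in law, always holds. The strong exponential turnpike property, uniform over the boundary data, holds if and only if the top Lyapunov exponent of the optimal ergodic diffusion is negative. This is always so for scalar equations. A planar example with quadratic cost has the weak property but has the strong one at no rate.
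\end{abstract}

\textbf{MSC-classification}: 93E20, 60H10, 37H15, 49L20.

\section{Introduction}
Let $W$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\mathscr F,\PP)$, with augmented natural filtration $\{\mathscr F_t\}_{t\ge0}$. We consider the controlled backward stochastic differential equation (BSDE)
\begin{equation}\label{state}
dY(t)=\big[AY(t)+B\big(u(t)+f(Y(t))\big)+b\big]dt+Z(t)dW_t,\quad t\in[0,T],\qquad Y(T)=\xi,
\end{equation}
and the cost
\begin{equation}\label{cost}
\begin{aligned}
J_T(u)&=g(Y(0))+\E\int_0^T\Big[\ell(Y)+\tfrac12\ip{NZ}{Z}+\ip{\n}{Z}+\tfrac12\ip{Ru}{u}\Big]dt,\\
\ell(y)&=\tfrac12\ip{Qy}{y}+\ip qy+h(y).
\end{aligned}
\end{equation}
Here $Y,Z,u$ take values in $\R^n,\R^{n\times d},\R^m$, and $A,B,Q,N,R,\n,b,q$ are constant. The functions $f$ and $h$ are smooth with compact support. We impose no smallness, monotonicity or convexity on them. The \emph{boundary data} $(g,\xi)$ have \emph{size at most $L$} if $g$ is $L$-Lipschitz, $g(0)=0$, and $\xi$ is $\mathscr F_T$-measurable with $\E|\xi|^2\le L$.

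\medskip\noindent
\textbf{Problem (B)$_T$.} Given $(g,\xi)$, minimize $J_T(u)$ over the progressively measurable controls with $\E\int_0^T|u|^2dt<\infty$.

\medskip
Each control determines a unique $(Y,Z)$ by \cite{PP}. Let $V_T$ be the infimum. We call $(Y,Z,u)$ \emph{$\varepsilon$-optimal} if $J_T(u)\le V_T+\varepsilon$. Since the problem is not convex, we do not claim that the infimum is always attained. Our estimates hold for all $\varepsilon$-optimal triples, including $\varepsilon=0$.

Backward linear-quadratic (LQ) control goes back to Dokuchaev and Zhou \cite{DZ} and Lim and Zhou \cite{LZ}. Its long time behavior was taken up by Chen and Luo \cite{CL}, whose paper is our starting point. They distinguish a \emph{weak} turnpike property, which concerns expectations, from the \emph{strong} turnpike property, which for the state reads
\begin{equation}\label{strong}
\E|Y(t)-Y^*_T(t)|^2\le K\big[e^{-\mu t}+e^{-\mu(T-t)}\big],\qquad t\in[0,T],
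\end{equation}
with $Y^*_T$ independent of the boundary data. In the LQ theory the two properties are treated under the same hypotheses. We ask what becomes of them for nonlinear equations and nonconvex costs.

For deterministic nonlinear problems a local exponential turnpike theorem is due to Tr\'elat and Zuazua \cite{TZ}. The forward stochastic LQ theory was begun by Sun, Wang and Yong \cite{SWY} and continued in \cite{SY,JJSY,BJ}, among others. Schie{\ss}l et al.\ \cite{SBFG} relate several stochastic turnpike notions to dissipativity assumptions in discrete time. The closest nonlinear result we know is that of Conforti \cite{Co}. He proves exponential turnpike estimates in law for nonconvex forward problems with controlled drift, using coupling by reflection. A change of the driving noise does not preserve the constraint $Y(T)=\xi$, because $\xi$ may depend on the whole Brownian path. In a backward problem one must compare trajectories driven by the \emph{same} noise, and this changes the answer.

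We assume that $(A,B)$ is controllable, that $Q,N,R>0$, and that $\n$ has rank $n$. We construct an optimal ergodic diffusion, with top Lyapunov exponent $\Lambda$, and prove the following.
\begin{itemize}
\item The weak turnpike property always holds, for the whole law of the state and with an algebraic terminal layer (Theorem \ref{th:weak}).
\item The estimate \eqref{strong} holds uniformly over boundary data of bounded size if and only if $\Lambda<0$ (Theorem \ref{th:strong}). For $n=1$ it always holds (Corollary \ref{co:scalar}).
\item For $n=2$, with a quadratic cost and $g=0$, the strong property can fail at every rate. In the same example the controls approach the ergodic feedback only algebraically fast (Theorem \ref{th:ex}).
\end{itemize}
To our knowledge these are the first turnpike theorems for nonlinear controlled BSDEs. The term $CZ$ in the generator, which \cite{CL} allows in the linear case, is not treated here.

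The main step is an exponential tail bound for the distance of a nearly optimal control from the ergodic feedback (Lemma \ref{le:tail}). It is combined with a comparison argument that uses no regularity of $\xi$. Three tools are borrowed. The Legendre transform in Lemma \ref{le:erg} is the one used for the Schr\"odinger--Bass bridge \cite{AH,HL}. The study of two-point motions follows ideas of Baxendale and Stroock \cite{BS}, Flandoli, Gess and Scheutzow \cite{FGS}, and Bena\"im \cite{Be}. The example is a case of shear-induced chaos (compare \cite{CE}), which we detect by the Fisher information method of Bedrossian, Blumenthal and Punshon-Smith \cite{BBP}.

Section 2 collects facts on stochastic flows. Section 3 solves the ergodic equation and states the main results, which are proved in Section 4.

\section{Preliminaries}
Matrices carry the Frobenius inner product and norm. The space $C_b^\infty$ consists of the smooth functions that are bounded together with all their derivatives, and $\mathcal W_2$ is the quadratic Wasserstein distance. The letters $K$ and $c$ denote large and small positive constants that may change from line to line. They may depend on the coefficients and on $L$, but not on $T$, $\varepsilon$ or the particular boundary data.

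\subsection{Diffusions with additive noise}
Let $\sigma\in\R^{n\times d}$ have rank $n$, and let $X^x$ solve
\begin{equation}\label{X}
dX=F(X)dt+\sigma dW,\qquad X(0)=x,
\end{equation}
where
\begin{equation}\label{F}
F(x)=\bar Ax+F_0(x),\qquad \bar A\text{ is Hurwitz},\qquad F_0\in C_b^\infty,\qquad \lim_{|x|\to\infty}DF_0(x)=0.
\end{equation}
This diffusion has a unique invariant law $\hat\pi$, which has a positive density and finite moments. By Harris' theorem \cite[Theorem 6.1]{MT} and \cite[Theorem 6.15]{Vi},
\begin{equation}\label{mix}
\mathcal W_2^2\big(\mathrm{Law}\,X^x(t),\hat\pi\big)\le K(1+|x|^2)e^{-ct}.
\end{equation}
These facts do not need the last condition in \eqref{F}.

We also use the following theorem of Bogachev and R\"ockner \cite{BR}. Suppose that a probability measure $\nu$ on $\R^n$ and a vector field $\mathsf b\in L^2(\nu)$ satisfy $\int(\frac12\tr D^2\varphi+\ip{\mathsf b}{D\varphi})d\nu=0$ for all $\varphi\in C_c^\infty$. Then $\nu$ has a density $\varrho$ with $\sqrt\varrho\in H^1$, and $D\varrho/(2\varrho)$ is the $L^2(\nu)$-projection of $\mathsf b$ onto the closure of the gradients of test functions. If $\mathsf b$ is smooth with bounded divergence, integration by parts gives
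\begin{equation}\label{fisher}
\int\frac{|D\varrho|^2}{\varrho}\,dx=-2\int\operatorname{div}\mathsf b\;d\nu.
\end{equation}

\subsection{Stability of the two-point motion}
Choose an inner product with $\ip{\bar Ax}{x}_*\le-2c_0|x|_*^2$ for some $c_0>0$. Write $\Delta=X^{x'}-X^x=r\ee$ with $r\ge0$ and $|\ee|_*=1$. Then
\[
\dot r=\chi r,\qquad \dot\ee=\mathcal F-\chi\ee,\qquad\text{where}\quad
\mathcal F(x,r,\ee)=\int_0^1DF(x+sr\ee)\ee\,ds,\quad \chi=\ip{\mathcal F}{\ee}_*.
\]
These equations also make sense for $r=0$, where they describe the direction of the linearized flow. Thus $(X,r,\ee)$ is a Markov process on $\cS=\R^n\times[0,\infty)\times\{|\ee|_*=1\}$. It depends continuously on its starting point and, at each fixed time, tends to infinity with it. Hence its semigroup preserves $C_0(\cS)$. The function $\chi$ is bounded and continuous, and
\begin{equation}\label{far}
\chi\le-c_0\quad\text{outside a compact subset of }\cS.
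\end{equation}
Indeed, $\mathcal F-\bar A\ee$ is small for large $r$ because $F_0$ is bounded. It is small for bounded $r$ and large $|x|$ because $DF_0\to0$.

\begin{lemma}\label{le:two}
The following hold for all $x,x'$, with constants independent of $x,x'$.

(i) $|\Delta(t)|\le K(1+e^{-ct}|\Delta(0)|)$ for all $t\ge0$.

(ii) $\PP\big(|\Delta(j)|\le Ke^{-cj}|\Delta(0)|\big)\ge e^{-Kj}$ for all integers $j\ge1$.

(iii) For every open ball there is a time $t$ such that, with positive probability, both $X^x(t)$ and $X^{x'}(t)$ lie in the ball.
\end{lemma}
\begin{proof}
Part (i) holds because $\dot\Delta-\bar A\Delta$ is bounded. For the other parts, choose $r_0$ such that $\chi\le-c_0$ when $|x|\ge r_0$. Since $\sigma$ has rank $n$, every Lipschitz path starting at $x$ solves \eqref{X} for some continuous driving path. Solutions depend continuously on the driving path, and Wiener measure has full support.

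Consider $\PP(|X^x(1)|>r_0+1)$ for $x\in\R^n$, and $\PP(\min_{[0,1]}|X^x|>r_0,\ |X^x(1)|>r_0+1)$ for $|x|\ge r_0+1$. Both are positive, are lower semicontinuous in $x$, and tend to $1$ at infinity. So both are bounded below. By the Markov property, $|X^x|\ge r_0$ on $[1,j]$ with probability at least $e^{-Kj}$. This gives (ii).

For (iii), take a path that goes to $\{|x|>r_0\}$ in unit time, rests there for a long time, and then goes to the center of the ball in unit time. The final value of $|\Delta|$ along it is as small as we wish.
\end{proof}

Let $\partial_t\Phi(t,s)=DF(X^x(t))\Phi(t,s)$ with $\Phi(s,s)=I$. There is a constant $\Lambda$, the \emph{top Lyapunov exponent}, such that for every $x$ and $\delta>0$, almost surely,
\begin{equation}\label{temp}
\lim_{t\to\infty}t^{-1}\log|\Phi(t,0)|=\Lambda,\qquad
|\Phi(t,s)|\le C e^{\Lambda(t-s)+\delta t}\quad(0\le s\le t),
\end{equation}
with a finite random variable $C\ge1$. For the stationary solution the limit is given by Kingman's theorem. For the bound, choose $l$ with $\E\log|\Phi(l,0)|<(\Lambda+\delta/2)l$, and apply Birkhoff's theorem to the bounded sequence $\log|\Phi((i+1)l,il)|$. Both statements pass to every $x$, because the law of $X^x(1)$ is absolutely continuous with respect to $\hat\pi$.

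If $\nu$ is an invariant probability measure carried by $\{r=0\}$, its first marginal is $\hat\pi$, and $t\int\chi\,d\nu=\E_\nu\log|\Phi(t,0)\ee(0)|_*$. Hence
\begin{equation}\label{FK}
\int\chi\,d\nu\le\Lambda.
\end{equation}

\begin{lemma}\label{le:lin}
Fix $x$.

(i) If $\Lambda<0$, then almost surely $\Delta(t)\to0$ for all $x'$ in a random neighborhood of $x$.

(ii) If $\Lambda\ge0$ and $\delta>0$, then for every large $t$ there is a deterministic $x'$ with
\[
|x'-x|=e^{-(\Lambda+5\delta)t},\qquad \E|\Delta(t)|^2\ge\tfrac1{2n}e^{-12\delta t}.
\]
\end{lemma}
\begin{proof}
Put $m_t=\sup_{s\le t}e^{-(\Lambda+\delta)s}|\Delta(s)|$ and $I_t=\int_0^te^{(\Lambda+2\delta)s}ds$. Variation of constants and \eqref{temp} give
\[
|\Delta(t)-\Phi(t,0)\Delta(0)|\le KCe^{(\Lambda+\delta)t}I_tm_t^2,\qquad m_t\le C|\Delta(0)|+KCI_tm_t^2.
\]
By continuity, $m_t\le2C|\Delta(0)|$ as long as $4KC^2I_t|\Delta(0)|<1$. If $\Lambda<0$, take $2\delta<|\Lambda|$. Then $I_\infty<\infty$, and (i) follows.

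For (ii), let $\Delta(0)$ be $e^{-(\Lambda+5\delta)t}$ times a coordinate vector. Almost surely, for large $t$, the condition above holds and the linearization error is $O(e^{-7\delta t})$. For one of the $n$ coordinate vectors we have $|\Phi(t,0)\Delta(0)|\ge e^{-5\delta t-o(t)}$. So for large $t$, with probability at least $1/2$, one of the $n$ choices gives $|\Delta(t)|\ge e^{-6\delta t}$.
\end{proof}

Let $\cL_2$ be the generator of $(X^x,X^{x'})$. For an integer $j\ge1$ define
\[
U_j(x,x')=\frac1j\,\E\int_0^j\log|\Delta(t)|_*dt\quad(x\ne x'),\qquad
\bar\chi_j=\frac1j\,\E\int_0^j\chi(X,r,\ee)\,dt.
\]
The second is a continuous function of the starting point in $\cS$. For a vector $\mathbf k=(k,k')\in\R^{2n}$ based at $(x,x')$, put $\|\mathbf k\|=|k|+|k'|+|k-k'|/|x-x'|$.

\begin{lemma}\label{le:U}
(i) We have $\cL_2U_j=\bar\chi_j$ and, with $K$ depending on $j$,
\begin{equation}\label{Ubound}
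\big|U_j-\log|x-x'|\big|\le K,\qquad|DU_j\,\mathbf k|\le K\|\mathbf k\|,\qquad|D^2U_j(\mathbf k,\mathbf l)|\le K\|\mathbf k\|\|\mathbf l\|.
\end{equation}
The same bounds hold for $U_j(\Psi(\cdot),\Psi(\cdot))$ if $\Psi$ is bi-Lipschitz and $D\Psi\in C_b^\infty$.

(ii) If $\Lambda<0$, there is a $j$ such that $\bar\chi_j\le-1/j$ on all of $\cS$.
\end{lemma}
\begin{proof}
(i) For $t\le j$, the map $\varphi(x)=X^x(t)$ is bi-Lipschitz and has bounded derivatives of orders one to three, with deterministic bounds. The same holds for $\varphi\circ\Psi$. The first two derivatives of $\varphi(x')-\varphi(x)$ in the directions $\mathbf k,\mathbf l$ are therefore bounded by $K|x-x'|\|\mathbf k\|$ and $K|x-x'|\|\mathbf k\|\|\mathbf l\|$. This gives \eqref{Ubound}. By the Markov property, $\cL_2U_j=j^{-1}\E\log(r(j)/r(0))=\bar\chi_j$.

(ii) By Lemma \ref{le:lin}(i), there is a deterministic ball such that, with positive probability, all solutions starting in it converge to each other. By Lemma \ref{le:two}(iii), $r(t)\to0$ with positive probability from every starting point. A stationary process with $r>0$ cannot do this. As $\{r>0\}$ and $\{r=0\}$ are invariant sets, every finite invariant measure is carried by $\{r=0\}$.

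Suppose that for each $j$ there is a starting point with $\bar\chi_j>-1/j$. Let $\nu_j$ be the corresponding normalized mean occupation measure on $[0,j]$, and let $\nu$ be a vague subsequential limit. Then $\nu(\cS)\le1$, and $\nu$ is invariant because the semigroup preserves $C_0(\cS)$. By \eqref{far}, $(\chi+c_0)^+$ has compact support. Using \eqref{FK}, we obtain along the subsequence
\[
c_0\le\limsup\int(\chi+c_0)\,d\nu_j\le\int(\chi+c_0)\,d\nu\le(\Lambda+c_0)\,\nu(\cS)<c_0,
\]
a contradiction.
\end{proof}

\section{Main results}
The following hypotheses are in force from now on.

\medskip\noindent
\textbf{(H1)} The pair $(A,B)$ is controllable, and $\n\in\R^{n\times d}$ has rank $n$.

\medskip\noindent
\textbf{(H2)} $Q,N,R$ are symmetric and positive definite, $f\in C_c^\infty(\R^n;\R^m)$ and $h\in C_c^\infty(\R^n)$.

\medskip
Put $M=BR^{-1}B^\top$. Let $P>0$ solve $PA+A^\top P+Q-PMP=0$, so that $A_P=A-MP$ is Hurwitz. Define
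\[
H(y,p)=\ell(y)+\ip{p}{Ay+Bf(y)+b}-\tfrac12\ip{Mp}{p}.
\]
In place of the static problem of the LQ theory we use the ergodic Bellman equation
\begin{equation}\label{erg}
H(y,Dw)-\tfrac12\ip{(N+D^2w)^{-1}\n}{\n}=\lambda.
\end{equation}
Its feedback maps are
\[
u^*(y)=-R^{-1}B^\top Dw(y),\qquad z^*(y)=-(N+D^2w(y))^{-1}\n.
\]
With $\beta(y)=Ay+B(u^*(y)+f(y))+b$, the \emph{optimal ergodic diffusion} is
\begin{equation}\label{Ystar}
dY^y=\beta(Y^y)dt+z^*(Y^y)dW,\qquad Y^y(0)=y.
\end{equation}

\begin{lemma}\label{le:erg}
Let (H1)--(H2) hold. Equation \eqref{erg} has a unique solution $(\lambda,w)$ such that $w(0)=0$, $Dw-Py\in C_b^\infty$ and $N+D^2w\ge cI$ for some $c>0$. The map $\Psi(y)=Ny+Dw(y)$ is a bi-Lipschitz diffeomorphism. The process $\Psi(Y^y)$ solves \eqref{X} with $\sigma=-\n$ and a drift satisfying \eqref{F}.
\end{lemma}
\begin{proof}
We construct the Legendre transform $v$ of $w+\frac12\ip{Ny}{y}$. For $v$, equation \eqref{erg} becomes the semilinear equation
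\begin{equation}\label{dual}
H(Dv,x-NDv)-\tfrac12\tr(\n\n^\top D^2v)=\lambda.
\end{equation}

\textbf{Step 1. (Approximation)} Let $S=N+P$ and $\bar A=SA_PS^{-1}$, and let $p_0$ solve $A_P^\top p_0=-q-Pb$. Write
\[
v=\tfrac12\ip{S^{-1}(x-p_0)}{x-p_0}+\phi,\quad y=Dv,\quad p=x-Ny,\quad\theta=p-Py-p_0=-SD\phi.
\]
The equations for $P$ and $p_0$ give, for a constant $H_0$,
\[
H(y,p)=H_0+\ip{\theta}{A_Py+b-Mp_0}-\tfrac12\ip{M\theta}{\theta}+h(y)+\ip{B^\top p}{f(y)}.
\]
Thus $H_0-H(y,p)=\ip{\bar Ax}{D\phi}+\cN(x,D\phi)$ with $\cN$ smooth. For bounded $\zeta$ and large $|x|$, $\cN(x,\zeta)$ is a fixed quadratic polynomial in $\zeta$. For $\delta\in(0,1)$ consider
\begin{equation}\label{par}
\partial_t\phi+\delta\phi=\tfrac12\tr(\n\n^\top D^2\phi)+H_0-H(y,p),\qquad\phi(0,\cdot)=0.
\end{equation}
Since $\n\n^\top>0$, the Ornstein--Uhlenbeck semigroup $\mathsf P_t$ of the linear part satisfies
\begin{equation}\label{OU}
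\|D^{k+1}\mathsf P_t\varphi\|_\infty\le Kt^{-1/2}\|D^k\varphi\|_\infty,\qquad0<t\le1.
\end{equation}
Duhamel's formula and the contraction principle give a local smooth solution with values in $C_b^\infty$. It continues as long as $D\phi$ stays bounded. The constants in Steps 2--4 do not depend on $t$ or $\delta$. Put
\[
F=NH_p-H_y=\bar Ax+\cN_\zeta(x,D\phi),\qquad\cL=\tfrac12\tr(\n\n^\top D^2)+\ip{F}{D}.
\]

\textbf{Step 2. (Convexity)} The matrix $\Gamma=D^2v$ satisfies
\[
(\partial_t-\cL)\Gamma=\delta(S^{-1}-\Gamma)-\cR(\Gamma),\qquad
\cR(\Gamma)=\begin{pmatrix}\Gamma\\ I-N\Gamma\end{pmatrix}^{\!\top}D^2H(y,p)\begin{pmatrix}\Gamma\\ I-N\Gamma\end{pmatrix}.
\]
We claim that, for a constant symmetric matrix $\Gamma_1$,
\begin{equation}\label{barrier}
\Gamma_1\le S^{-1}\ \text{ and }\ \cR(\Gamma_1)\le0\text{ everywhere}\quad\Longrightarrow\quad\Gamma\ge\Gamma_1.
\end{equation}
Put $\Pi=\Gamma-\Gamma_1$. As $\cR$ is of Riccati form, $\cR(\Gamma)-\cR(\Gamma_1)=E^\top\Pi+\Pi E$, where $E$ is bounded on compact time intervals. Hence $(\partial_t+\delta-\cL)\Pi+E^\top\Pi+\Pi E\ge0$ and $\Pi(0)\ge0$. The Feynman--Kac formula writes $\Pi$ as an integral of matrices congruent to these nonnegative data, which proves \eqref{barrier}. Since $\cR(0)=-M\le0$, we get $\Gamma\ge0$.

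\textbf{Step 3. (Gradient bound)} The function $\partial_t\phi$ has at most linear growth, is bounded at $t=0$, and is annihilated by $\partial_t+\delta-\cL$. So $|\partial_t\phi|\le Ke^{-\delta t}$ and $|\delta\phi|\le K$. With $\Gamma\ge0$, equation \eqref{par} gives $H(y,p)\ge-K$. Consequently
\begin{equation}\label{Bp}
|B^\top p|^2\le K(1+|\theta|)\quad\text{wherever }y\in\operatorname{supp}f.
\end{equation}
Differentiating \eqref{par} gives $(\partial_t+\delta)D\phi=\cL y-H_p$. Equivalently,
\begin{equation}\label{theta}
(\partial_t+\delta-\cL)\theta=H_y+PH_p=A_P^\top\theta+\rho,\qquad\rho=Dh(y)+Df(y)^\top B^\top p+PBf(y).
\end{equation}
Let $\Theta$ be the supremum of $|\theta|$ up to a given time. Since $A_P$ is Hurwitz and $\theta(0)=0$, the Feynman--Kac formula and \eqref{Bp} give $\Theta\le K(1+\Theta^{1/2})$. Thus $|D\phi|\le K$, and the solution is global.

If $D\phi,\dots,D^k\phi$ are bounded, then $\|D^k[\cN(\cdot,D\phi)]\|_\infty\le K(1+\|D^{k+1}\phi\|_\infty)$. Duhamel's formula on unit time intervals, \eqref{OU} and the singular Gronwall inequality then bound $D^{k+1}\phi$. So $D\phi$ is bounded in $C_b^\infty$.

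\textbf{Step 4. (Uniform convexity)} By \eqref{Bp}, $H_{yy}$ is now uniformly bounded. For $\Gamma_1=(N+\kappa P)^{-1}$, the equation for $P$ and Young's inequality give
\begin{align*}
\Gamma_1^{-1}\cR(\Gamma_1)\Gamma_1^{-1}&=H_{yy}+\kappa P(A+BDf)+\kappa(A+BDf)^\top P-\kappa^2PMP\\
&\le KI-\kappa Q+(\kappa-\kappa^2/2)PMP.
\end{align*}
This is nonpositive for large $\kappa$. By \eqref{barrier}, $cI\le D^2v\le KI$.

\textbf{Step 5. (Passage to the limit)} As $t\to\infty$, $\phi$ converges to a stationary solution $\phi^\delta$. Along a sequence $\delta\to0$, the numbers $\delta\phi^\delta(0)$ converge, and $\phi^\delta-\phi^\delta(0)$ converges locally with all derivatives. This yields a solution of \eqref{dual} with the bounds above. Its Legendre transform gives $w$, after adding a constant, with
\[
\Psi=(Dv)^{-1},\qquad N+D^2w=(D^2v)^{-1}\circ\Psi.
\]
In the limit $\cL y=H_p=\beta(y)$. By It\^o's formula, $Dv(X)$ solves \eqref{Ystar} when $dX=F(X)dt-\n\,dW$.

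The stationary form of \eqref{theta} gives $\theta(x)=\int_0^\infty e^{tA_P^\top}\E\rho(X^x(t))dt$, and $\rho$ has compact support as a function of $x$. By dominated convergence, $D\phi\to0$ at infinity. Since $D^3\phi$ is bounded, also $D^2\phi\to0$. This proves \eqref{F}.

Finally, let $(\tilde\lambda,\tilde w)$ be another solution, with transform $\tilde v$. The function $\psi=v-\tilde v$ is Lipschitz and solves $\tilde\cL\psi=\tilde\lambda-\lambda$, where $\tilde\cL$ generates a diffusion $\tilde X$ with noise $\n\,dW$ and drift in $\bar Ax+C_b^\infty$. Thus $\E\psi(\tilde X^x(t))=\psi(x)+(\tilde\lambda-\lambda)t$. By \eqref{mix}, $\tilde\lambda=\lambda$ and $\psi$ is constant.
\end{proof}

By Lemma \ref{le:erg}, the results of Section 2 transfer to \eqref{Ystar} through $\Psi$. In particular, \eqref{Ystar} has a unique invariant law $\pi$, and
\[
\Lambda=\lim_{t\to\infty}t^{-1}\log|D_yY^y(t)|\quad\text{a.s.}
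\]
is a constant determined by the coefficients. The first theorem holds whatever its sign.

\begin{theorem}[Weak turnpike property]\label{th:weak}
Let (H1)--(H2) hold. For each $L$ there are $K,\gamma>0$ with the following property. If $T\ge1$, the boundary data have size at most $L$, $\varepsilon\in[0,1]$ and $(Y,Z,u)$ is $\varepsilon$-optimal, then $|V_T-\lambda T|\le K$ and, for all $t\in[0,T]$,
\begin{align}
\E\int_0^t\big(|u-u^*(Y)|^2+|Z-z^*(Y)|^2\big)ds&\le K\big[(1+T-t)^{-\gamma}+\varepsilon^\gamma\big],\label{w1}\\
\mathcal W_2^2\big(\mathrm{Law}\,Y(t),\pi\big)&\le K\big[e^{-\gamma t}+(1+T-t)^{-\gamma}+\varepsilon^\gamma\big].\label{w2}
\end{align}
\end{theorem}

The next theorem is the main result. Recall that $Y^0$ is the solution of \eqref{Ystar} starting at $0$.

\begin{theorem}[Strong turnpike property]\label{th:strong}
Let (H1)--(H2) hold. The following are equivalent.

(a) $\Lambda<0$.

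(b) For each $L$ there are $K,\mu>0$ such that, for all $T\ge1$, all boundary data of size at most $L$ and all $\varepsilon\in[0,1]$, every $\varepsilon$-optimal triple satisfies, for $t\in[0,T]$,
\begin{multline*}
\E|Y(t)-Y^0(t)|^2+\E\int_t^{(t+1)\wedge T}\big(|u-u^*(Y^0)|^2+|Z-z^*(Y^0)|^2\big)ds\\
\le K\big[e^{-\mu t}+e^{-\mu(T-t)}+\varepsilon^\mu\big].
\end{multline*}

(c) There are processes $Y_T^*$, independent of the boundary data, and for each $L$ constants $K,\mu>0$, such that \eqref{strong} holds whenever $T\ge1$ and $Y$ is an optimal state for boundary data of size at most $L$.

Moreover, if $\Lambda>0$, then (b) fails even when restricted to $g=0$.
\end{theorem}

\begin{corollary}\label{co:scalar}
Let (H1)--(H2) hold and $n=1$. Then (b) holds.
\end{corollary}

When $f=h=0$, we have $D_yY^y(t)=e^{tA_P}$, so $\Lambda<0$ automatically. Beyond the LQ case the two turnpike properties separate. For $y\in\R^2$ write $y^\perp=(-y_2,y_1)$. Fix $\omega\in C_c^\infty(\R)$ that is not constant on $[0,\infty)$, and take
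\begin{equation}\label{ex}
\begin{gathered}
n=m=d=2,\quad A=0,\quad b=q=0,\quad h=0,\quad g=0,\\
B=Q=N=R=I,\quad\n=-2I,\quad f(y)=k\,\omega(|y|^2)\,y^\perp.
\end{gathered}
\end{equation}

\begin{theorem}\label{th:ex}
In example \eqref{ex}, $\Lambda\to\infty$ as $k\to\infty$. The process $Y^0$ is an optimal state for $\xi=Y^0(T)$. Fix a sufficiently large $k$ and $\bar y\ne0$. There are $c,\gamma_0>0$ such that the following hold whenever $(Y_T,Z_T,u_T)$ is $\varepsilon_T$-optimal for $\xi=Y^{\bar y}(T)$ and $\varepsilon_T\to0$.

(i) For every $\tau>0$, $\ \liminf_{T\to\infty}\E|Y_T(T-\tau)-Y^0(T-\tau)|^2\ge c$.

(ii) As $T\to\infty$,
\[
\sup_{t\le T}\,(1+T-t)^{\gamma_0}\,\E\int_0^t\big(|u_T-u^*(Y_T)|^2+|Z_T-z^*(Y_T)|^2\big)ds\to\infty.
\]
\end{theorem}

Since $c$ does not depend on $\tau$, part (i) excludes \eqref{strong} along minimizing sequences, even if the exponential is replaced by any function tending to zero. Part (ii) shows that the algebraic rate in \eqref{w1} cannot be improved to an exponential one.

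\begin{remark}
Neither part of (H1) can simply be dropped. Take $n=B=1$ and $A=b=f=g=\n=0$, and let $\ell\ge0$ vanish at $\pm1$. The constant states $\pm1$ are optimal for $\xi=\pm1$, so there is no common turnpike even in law. Next take $n=1$, $A=-1$, $B=b=0$ and $\xi=1$. The system is stabilizable, but its only state is $e^{T-t}$. This second example also satisfies the stabilizability hypothesis of \cite{CL}, which therefore needs strengthening. We use no result of \cite{CL}.
\end{remark}

\section{The turnpike property}
\subsection{Deviation from the ergodic feedback}
A \emph{trajectory} is a square integrable adapted triple $(Y,Z,u)$ that satisfies the differential equation in \eqref{state}, with any terminal value. Put $G=(N+D^2w)^{-1/2}$. The \emph{deviation} of the trajectory is
\[
\alpha=(\alpha_1,\alpha_2)=\Big(R^{1/2}\big(u-u^*(Y)\big),\ G(Y)^{-1}\big(Z-z^*(Y)\big)\Big).
\]
We write $\cE(t)=\int_0^t|\alpha|^2ds$ and $\cD(t)=\E\,\cE(t)$. The state equation becomes
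\begin{equation}\label{normal}
dY=\big[\beta(Y)+BR^{-1/2}\alpha_1\big]dt+\big[z^*(Y)+G(Y)\alpha_2\big]dW.
\end{equation}
The functions $\beta(y)-A_Py$, $z^*$, $G$ and $G^{-1}$ are bounded and Lipschitz. By localization in $\cE$, any square integrable $\alpha$ and initial value determine a unique trajectory through \eqref{normal}.

Apply It\^o's formula to $w(Y)$, use \eqref{erg} and complete the squares. For a trajectory ending at $\xi$ we get
\begin{equation}\label{id}
J_T(u)=\lambda T-\E w(\xi)+(g+w)(Y(0))+\tfrac12\cD(T).
\end{equation}
Next, $PA_P+A_P^\top P<0$. It\^o's formula for $e^{c_1t}\ip{PY}{Y}$, with a small $c_1>0$, gives
\begin{equation}\label{mom}
\E\big[1_\cB e^{c_1\tau'}|Y(\tau')|^2\big]\le K\,\E\Big[1_\cB\Big(e^{c_1\tau}|Y(\tau)|^2+\int_\tau^{\tau'}e^{c_1t}(1+|\alpha|^2)dt\Big)\Big]
\end{equation}
for stopping times $\tau\le\tau'\le T$ and $\cB\in\mathscr F_\tau$. Finally, let $\tilde Y$ have zero deviation on $[t-l,t]$, with $\tilde Y(t-l)=Y(t-l)$. Gronwall's inequality gives
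\begin{equation}\label{gron}
\E|Y(t)-\tilde Y(t)|^2\le Ke^{Kl}\big(\cD(t)-\cD(t-l)\big).
\end{equation}

\begin{lemma}\label{le:join}
(i) Let $Y$ be a trajectory, $\tau\le T-1$ a stopping time, and $\Delta\in L^2(\mathscr F_\tau)$. There is a trajectory on $[\tau,\tau+1]$ from $Y(\tau)+\Delta$ to $Y(\tau+1)$ whose deviation satisfies
\[
|\alpha'|^2\le|\alpha|^2+K\big(|\Delta|^2+|\Delta||\alpha|+(1\wedge|\Delta|)|\alpha|^2\big).
\]
(ii) For $\eta\in L^2(\mathscr F_s)$ and $\eta'\in L^2(\mathscr F_{s+1})$, there is a trajectory on $[s,s+1]$ from $\eta$ to $\eta'$ with
\[
\E\Big[\int_s^{s+1}|\alpha'|^2dt\,\Big|\,\mathscr F_s\Big]\le K\big(1+|\eta|^2+\E[|\eta'|^2\,|\,\mathscr F_s]\big).
\]
\end{lemma}
\begin{proof}
(i) By controllability there are bounded matrix functions $\Xi,\Upsilon$ on $[0,1]$ with $\dot\Xi=A\Xi+B\Upsilon$, $\Xi(0)=I$ and $\Xi(1)=0$. Take
\[
Y'=Y+\Xi(\cdot-\tau)\Delta,\qquad Z'=Z,\qquad u'=u+\Upsilon(\cdot-\tau)\Delta+f(Y)-f(Y').
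\]
Then $|\alpha'-\alpha|\le K(|\Delta|+(1\wedge|\Delta|)|\alpha|)$, which gives the claim.

(ii) Solve the BSDE on $[s,s+1]$ with $u=0$ and terminal value $\eta'$. Its deviation is at most $K(1+|Y|+|Z|)$. Now use the standard conditional BSDE estimate, and apply (i) with $\Delta=\eta-Y(s)$.
\end{proof}

In the rest of this subsection, $T\ge1$, the data have size at most $L$, and $(Y,Z,u)$ is $\varepsilon$-optimal with $\varepsilon\le1$. One admissible trajectory follows $Y^0$ until $T-1$ and then reaches $\xi$ by Lemma \ref{le:join}(ii). Also $c|y|^2-K\le w(y)\le K(1+|y|^2)$. Therefore \eqref{id} and \eqref{mom} give
\begin{equation}\label{basic}
|V_T-\lambda T|+|Y(0)|+\cD(T)+\sup_{t\le T}\E|Y(t)|^2\le K.
\end{equation}
The next lemma improves the bound on the mean of $\cE$ to an exponential tail bound.

\begin{lemma}\label{le:tail}
For $s\in[0,T]$ and $x\ge0$,
\[
\psi_s(x):=\E\big(\cE(s)-x\big)^+\le K\big(e^{-cx}+e^{-c(T-s)}+\varepsilon\big).
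\]
\end{lemma}
\begin{proof}
By \eqref{basic} we may assume $T-s\ge2$. Let $\tau=s\wedge\inf\{t:\cE(t)\ge x\}$ and $\cB=\{\tau<s\}$. For $r\in[s,T]$ put
\[
I(r)=\E\Big[1_\cB\int_\tau^r|\alpha|^2dt\Big],\qquad I_1(r)=\E\Big[1_\cB\int_\tau^re^{-c_1(r-t)}|\alpha|^2dt\Big].
\]
Then $I(s)=\psi_s(x)$. By \eqref{mom} and \eqref{basic}, $\E[e^{c_1\tau}|Y(\tau)|^2]\le Ke^{c_1s}$.

Let $r\ge s_1:=(s+T)/2$. We change the trajectory on $\cB$ only. Use zero deviation on $[\tau,r-1]$, return to $Y(r)$ by Lemma \ref{le:join}(ii), and then follow $Y$. The new trajectory still starts at $Y(0)$ and ends at $\xi$. Compare the costs by \eqref{id}, and apply \eqref{mom} to both trajectories. This gives
\[
I(r)\le K_1\big(a+I_1(r)\big),\qquad a:=\varepsilon+\PP(\cB)+e^{-c_1(T-s)/2}.
\]
The function $I_2=I-I_1$ thus satisfies
\[
I_2'=c_1I_1\ge(c_1/K_1)(I_2-K_1a)\quad\text{on }[s_1,T].
\]
Since $I_2(T)\le K$, it follows that $I_2(s_1)\le K_1a+Ke^{-c(T-s)}$. On the other hand, $I_2(s_1)\ge(1-e^{-c_1})I(s)$, because $s_1\ge s+1$.

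For almost every $x$ we have $\PP(\cB)\le\PP(\cE(s)\ge x)=-\psi_s'(x)$. We have shown that
\[
\psi_s\le K\big(-\psi_s'+\varepsilon+e^{-c(T-s)}\big).
\]
Integrating this inequality from $\psi_s(0)\le K$ proves the lemma.
\end{proof}

Both turnpike theorems rest on the following comparison. It says that $\cD(t)$ is small if one can discard the deviation before time $t$ and still come close to $Y$ later.

\begin{lemma}\label{le:comp}
Let $t\le s\le T-1$ and $\rho>0$. Let $Y'$ be a trajectory on $[0,s]$ with $Y'(0)=Y(0)$, $|\alpha'|\le|\alpha|$, and $\alpha'=0$ on $[0,t]$. Let $\tau$ be a stopping time with values in $[t,s]$. Suppose that the event $\cB=\{|Y'(\tau)-Y(\tau)|>\rho\}$ has probability at most $\rho$, and that $\tau=s$ on $\cB$. Then
\[
\cD(t)\le K\big(\rho+e^{-c(T-s)}+\varepsilon\big)^{1/16}.
\]
\end{lemma}
\begin{proof}
Put $\delta=\rho+e^{-c(T-s)}+\varepsilon$ and $\Delta=Y'(\tau)-Y(\tau)$. We may assume $\delta\le1$.

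Express $Y(s)$ from \eqref{normal} by variation of constants with the matrix $A_P$. Split $\alpha$ at the time when $\cE$ reaches $x$. The terms containing the later part of $\alpha$ have second moment at most $K\psi_s(x)$. By the Burkholder--Davis--Gundy inequality, the other terms have $L^4$ norm at most $K(1+x)^{1/2}$. The same splitting works for $Y'(s)$. With $x=\delta^{-1/4}$, Lemma \ref{le:tail} gives
\[
\E|\Delta|^2\le\rho^2+K\big((1+x)\PP(\cB)^{1/2}+\psi_s(x)\big)\le K\delta^{1/4}.
\]
Now follow $Y'$ until $\tau$, join $Y$ by Lemma \ref{le:join}(i), and then follow $Y$. On $[0,\tau]$ this reduces the expected squared deviation by at least $\cD(t)$. By \eqref{id} and \eqref{basic},
\[
\cD(t)\le2\varepsilon+K\delta^{1/8}+K\,\E\big[(1\wedge|\Delta|)\,\cE(s+1)\big].
\]
For every $x'\ge0$, the last expectation is at most $x'\E|\Delta|+\psi_{s+1}(x')$. Take $x'=\delta^{-1/16}$.
\end{proof}

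\subsection{The weak turnpike property}
\begin{proof}[Proof of Theorem \ref{th:weak}]
The bound on $V_T$ is in \eqref{basic}. We claim that there is a constant $a\ge2$ such that, for every small $\rho>0$ and some integer $l\le K\log(1/\rho)$,
\begin{equation}\label{trial}
\PP\big(|Y^y(l)-Y^{y'}(l)|\le\rho\big)\ge\rho^a\quad\text{whenever }|y-y'|\le\rho^{-a}.
\end{equation}
Indeed, Lemma \ref{le:two}(i) brings the distance below a constant, independent of $a$, in time $Ka\log(1/\rho)$. Lemma \ref{le:two}(ii) then brings it below $\rho$ in a further time $K\log(1/\rho)$. This happens with probability at least a fixed power of $\rho$, which determines $a$.

For \eqref{w1} we may assume that $T-t$ is large. Put $s=(t+T)/2$, $\rho=(T-t)^{-c}$ with $c$ small, and $i_0=\lceil\rho^{-a-1}\rceil$. Since $\cD(T)\le K$, the interval $[t,s]$ contains times $t_i=t_0+il$, $0\le i\le i_0$, with
\[
\cD(t_{i_0})-\cD(t_0)\le Ki_0l/(T-t).
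\]
Let $Y'=Y^{Y(0)}$, and let $\tilde Y_i$ start from $Y(t_i)$ at time $t_i$ with zero deviation. Consider three events, with $i$ ranging over $0,\dots,i_0-1$.
\begin{itemize}
\item For some $i$, $|Y'(t_i)-Y(t_i)|>\rho^{-a}$. By Chebyshev's inequality this has probability at most $Ki_0\rho^{2a}\le K\rho$.
\item For some $i$, $|Y(t_{i+1})-\tilde Y_i(t_{i+1})|>\rho$. By \eqref{gron} this has probability at most $K\rho^{-2}e^{Kl}i_0l/(T-t)$, which is at most $K\rho$ if $c$ is small.
\item For every $i$, $|Y'(t_i)-Y(t_i)|\le\rho^{-a}$ and $|Y'(t_{i+1})-\tilde Y_i(t_{i+1})|>\rho$. By \eqref{trial} and successive conditioning this has probability at most $(1-\rho^a)^{i_0}\le\rho$.
\end{itemize}
Outside these events, $|Y'-Y|\le2\rho$ at one of the times $t_i$. Let $\tau$ be the first such time, and let $\tau=s$ if there is none. Lemma \ref{le:comp}, with $K\rho$ in place of $\rho$, gives \eqref{w1}.

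By \eqref{gron}, \eqref{mix} and \eqref{basic},
\begin{equation}\label{window}
\mathcal W_2^2\big(\mathrm{Law}\,Y(t),\pi\big)\le K\min_{0\le l\le t}\big(e^{Kl}\cD(t)+e^{-cl}\big)\le K\big(e^{-ct}+\cD(t)^{c'}\big)
\end{equation}
for some $c'>0$. For the last step, when $\cD(t)<1$, take $l=t\wedge\frac1{2K}\log(1/\cD(t))$. This proves \eqref{w2}.
\end{proof}

\subsection{The strong turnpike property}
\begin{proof}[Proof of Theorem \ref{th:strong}]
\textbf{(a)$\Rightarrow$(b).} Take $j$ from Lemma \ref{le:U}(ii), and put $U(y,y')=U_j(\Psi(y),\Psi(y'))$. Let $Y,Y'$ be two trajectories with the \emph{same} deviation $\alpha$ on $[t,s]$, and put $\Delta=Y'-Y$. If they meet, they coincide afterwards.

Before they meet, apply It\^o's formula to $U(Y,Y')$, using \eqref{normal}. In the norm $\|\cdot\|$ of Lemma \ref{le:U}, the columns of $(z^*(Y),z^*(Y'))$ are bounded by $K$. The pairs of coefficients containing $\alpha$ are bounded by $K|\alpha|$. By \eqref{Ubound}, the drift of $U(Y,Y')$ is at most
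\[
-1/j+K(|\alpha|+|\alpha|^2)\le-1/(2j)+K|\alpha|^2,
\]
and its quadratic variation grows at rate at most $K(1+|\alpha|^2)$. So there are $\vartheta\in(0,1)$ and $c_2,K_2>0$ such that
\[
\exp\Big\{\vartheta\Big(U(Y(r),Y'(r))+c_2(r-t)-K_2\int_t^r|\alpha|^2\Big)\Big\},\qquad r\in[t,s],
\]
set equal to zero after the meeting time, is a nonnegative supermartingale. Hence
\begin{equation}\label{sync}
\E\Big[|\Delta(s)|^\vartheta\exp\Big(-\vartheta K_2\int_t^s|\alpha|^2\Big)\Big]\le Ke^{-\vartheta c_2(s-t)}\,\E|\Delta(t)|^\vartheta.
\end{equation}

Now let $Y$ be $\varepsilon$-optimal, $T-t\ge2$ and $s=(t+T)/2$. Let $Y'$ start at $Y(0)$ and have deviation $\alpha1_{[t,s]}$. Then $\E|\Delta(t)|^2\le K$. By \eqref{sync} and Lemma \ref{le:tail},
\begin{align*}
\PP\big(|\Delta(s)|>e^{-c_2(s-t)/4}\big)&\le Ke^{-\vartheta c_2(s-t)/2}+\PP\Big(\cE(s)>\frac{c_2(s-t)}{4K_2}\Big)\\
&\le K\big(e^{-c(T-t)}+\varepsilon\big).
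\end{align*}
Lemma \ref{le:comp} with $\tau=s$, together with \eqref{basic} when $T-t<2$, gives
\begin{equation}\label{expD}
\cD(t)\le K\big(e^{-c(T-t)}+\varepsilon^{1/16}\big),\qquad t\in[0,T].
\end{equation}

Let $\tilde Y$ be as in \eqref{gron}, and now put $\Delta=\tilde Y-Y^0$. Lemma \ref{le:two}(i) implies
\[
|\Delta(t)|^2\le K|\Delta(t)|^\vartheta+Ke^{-cl}|\Delta(t-l)|^2.
\]
So \eqref{sync} on $[t-l,t]$, with zero deviation, gives $\E|\Delta(t)|^2\le Ke^{-cl}$. Choosing $l$ as in \eqref{window}, we obtain
\[
\E|Y(t)-Y^0(t)|^2\le K\big(e^{-ct}+\cD(t)^{c'}\big).
\]
Finally, $|u-u^*(Y^0)|+|Z-z^*(Y^0)|\le K(|\alpha|+|Y-Y^0|)$. With \eqref{expD}, this proves (b).

\textbf{(b)$\Rightarrow$(c).} Take $\varepsilon=0$ and $Y_T^*=Y^0$.

\textbf{(c)$\Rightarrow$(a).} Let $y_0$ minimize $w$. Since $w$ is coercive and locally Lipschitz, there is an $L$ such that every $y$ with $|y-y_0|\le1$ minimizes $g_y+w$, where $g_y=L|\cdot-y|-L|y|$. By \eqref{mom} we may also assume that $\E|Y^y(T)|^2\le L$ for all these $y$ and all $T$. By \eqref{id}, $Y^y$ is then an optimal state for the data $(g_y,Y^y(T))$. Applying (c) with $T=2t$ gives
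\[
\E|Y^y(t)-Y^{y_0}(t)|^2\le Ke^{-\mu t},\qquad|y-y_0|\le1,\quad t\ge1.
\]
If $\Lambda\ge0$, this contradicts Lemma \ref{le:lin}(ii) with $x=\Psi(y_0)$ and $12\delta<\mu$.

\textbf{The case $\Lambda>0$, $g=0$.} Take $x=\Psi(y_0)$, take $x'$ from Lemma \ref{le:lin}(ii), and put $y=\Psi^{-1}(x')$ and $T=2t$. By \eqref{id}, $Y^{y_0}$ is optimal for its own terminal value. Likewise $Y^y$ is $\varepsilon$-optimal for its own terminal value, with $\varepsilon=w(y)-w(y_0)\le Ke^{-\Lambda t}$. Thus (b) for $g=0$ would give
\[
e^{-12\delta t}\le K\big(e^{-\mu t}+e^{-\mu\Lambda t}\big)
\]
for all large $t$. This is false when $\delta$ is small.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:scalar}]
For $n=1$ the density of $\hat\pi$ is proportional to $\exp(2|\n|^{-2}\int_0^xF)$. The ergodic theorem and an integration by parts give the classical formula
\[
\Lambda=\int F'\,d\hat\pi=-2|\n|^{-2}\int F^2\,d\hat\pi<0.\qedhere
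\]
\end{proof}

\subsection{A weak turnpike that is not strong}
\begin{proof}[Proof of Theorem \ref{th:ex}]
In example \eqref{ex}, $w=|y|^2/2$ and $\lambda=-2$ solve \eqref{erg}. By \eqref{id}, $Y^0$ is optimal for its own terminal value. Equation \eqref{Ystar} reads
\[
dY=\big[-Y+k\omega(|Y|^2)Y^\perp\big]dt+dW.
\]
It has the form \eqref{X}, so we apply Section 2 to it directly, with the Euclidean norm. The field $f$ is divergence free and tangent to circles. Hence $\pi$ is the centered Gaussian law with covariance $I/2$, for every $k$.

\textbf{Step 1. (The exponent)} Let $\nu$ be any invariant probability measure on $\{r=0\}$; such measures exist by the Krylov--Bogolyubov argument. Put $\eta=(\ip{Y}{\ee},\ip{Y^\perp}{\ee})$, so that $|\eta|=|Y|$. With $\mathsf s=2k\omega'(|\eta|^2)$, we have on $\{r=0\}$
\[
\chi=-1+\mathsf s\,\eta_1\eta_2,\qquad\dot\ee=k\omega(|Y|^2)\,\ee^\perp+\mathsf s\,\eta_1(Y^\perp-\eta_2\ee).
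\]
It follows that, for a planar Brownian motion $\tilde W$,
\[
d\eta=\mathsf b(\eta)dt+d\tilde W,\qquad\mathsf b(\eta)=-\eta+\mathsf s\,\eta_1^2\,\eta^\perp,\qquad\operatorname{div}\mathsf b=-4-2\chi.
\]
By \eqref{fisher}, the density $\varrho$ of $\eta$ under $\nu$ satisfies
\[
\int|D\varrho|^2/\varrho=8+4\int\chi\,d\nu.
\]

Suppose that $\int\chi\,d\nu_k$ stays bounded above for such measures $\nu_k$, along a sequence $k\to\infty$. Then $\sqrt{\varrho_k}$ is bounded in $H^1$, and a subsequence of $\varrho_k$ converges in $L^1_{\rm loc}$ to some $\varrho$. Under $\varrho$, $|\eta|$ has the same law as $|y|$ under $\pi$. Divide the stationary equation by $k$ and pass to the limit. In polar coordinates, with angle $\varphi$, we get
\[
\partial_\varphi\big(\omega'(|\eta|^2)\cos^2\varphi\;\varrho\big)=0
\]
in the sense of distributions. On an annulus where $\omega'(|\eta|^2)\ne0$, $\varrho$ is therefore a radial function divided by $\cos^2\varphi$. Being integrable, it vanishes there. This is impossible, since $\pi$ gives the annulus positive mass. Hence $\inf_\nu\int\chi\,d\nu\to\infty$, and $\Lambda\to\infty$ by \eqref{FK}. From now on, $k$ is so large that this infimum is at least $3$.

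\textbf{Step 2. (Repulsion)} Put $\langle y\rangle=(1+|y|^2)^{1/2}$ and $\tilde U(y,y')=U_j(y,y')-\langle y\rangle$. A direct calculation gives
\[
\cL_2\tilde U\ge\bar\chi_j+\langle y\rangle-2.
\]
This is at least $1$ when $\langle y\rangle\ge3+\sup|\chi|$. For the remaining compact set of $y$ and for $r=0$, the mean occupation measures are tight, and their limits as $j\to\infty$ are invariant. So we can fix $j$ with $\bar\chi_j\ge5/2$ there. By continuity, $\bar\chi_j\ge2$ for these $y$ and small $r$. Thus $\cL_2\tilde U$ is bounded below, and $\cL_2\tilde U\ge1$ wherever $\tilde U$ is below a suitable constant.

Let $Y$ be any trajectory, with deviation $\alpha$. Put $\Delta=Y-Y^{\bar y}$ and $\cV=\exp(-\vartheta\tilde U(Y^{\bar y},Y))$, so that $|\Delta|^{-\vartheta}\le K\cV$. Now $\alpha$ acts on one component only, and the pairs of coefficients containing it have $\|\cdot\|$-norm at most $K|\alpha|(1+|\Delta|^{-1})$. For a small fixed $\vartheta\in(0,1)$, It\^o's formula and \eqref{Ubound} show that, while $\Delta\ne0$, the drift of $\cV$ is at most
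\begin{equation}\label{repel}
-\tfrac\vartheta2\cV+K+K(1+\cV)^{1+2/\vartheta}|\alpha|^2.
\end{equation}
For $Y=Y^0$ this gives $\sup_t\E\cV(t)<\infty$. By Jensen's inequality,
\begin{equation}\label{apart}
\inf_{t\ge0}\E|Y^0(t)-Y^{\bar y}(t)|^2>0.
\end{equation}

\textbf{Step 3. (Proof of (i))} Fix $\rho>0$. By Lemma \ref{le:two}(i) and (ii), $|Y^0-Y^{\bar y}|$ is bounded by a constant and almost surely falls below $\rho$ at some time. Follow $Y^0$ until this first happens, or until $T-1$ if that is earlier, and then join $Y^{\bar y}$ by Lemma \ref{le:join}(i). The resulting trajectory has $\cD(T)\le K\rho^2+o(1)$ as $T\to\infty$. Since $\rho$ is arbitrary, \eqref{id} shows that $Y_T$ satisfies
\[
|Y_T(0)|^2+\cD(T)\to0.
\]
The difference $\Delta=Y_T-Y^{\bar y}$ vanishes at $T$. So \eqref{normal} gives $|\Delta(t)|\le K\,\E[\int_t^T(|\Delta|+|\alpha|)ds\,|\,\mathscr F_t]$. By Gronwall's inequality, for each fixed $\tau$,
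\begin{equation}\label{end}
\E|\Delta(T-\tau)|^2\le Ke^{K\tau}\cD(T)\to0.
\end{equation}
Together with \eqref{apart}, this proves (i).

\textbf{Step 4. (Proof of (ii))} Let $\gamma_0=1+4/\vartheta$. Suppose that $\cD(t)\le K_3(1+T-t)^{-\gamma_0}$ on $[0,T]$ along a sequence $T\to\infty$. Take $\tau\ge4/\vartheta$ and $Y=Y_T$. Consider the process $(T-t)^{-2}\cV(t)$ on $[0,T-\tau]$, stopped when it reaches $1$. Its initial value tends to zero, because $Y_T(0)\to0\ne\bar y$. By \eqref{repel}, its drift is at most
\[
K(T-t)^{-2}+K(T-t)^{4/\vartheta}|\alpha|^2.
\]
Splitting the range of $T-t$ into dyadic intervals, we see that the expected integral of this bound is at most $K(1+K_3)/\tau$. Fix $\tau$ so that this is below $1/4$. For large $T$, the process then stays below $1$ with probability at least $1/2$. On that event $|\Delta(T-\tau)|\ge c\tau^{-2/\vartheta}$, which contradicts \eqref{end}.
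\end{proof}

\end{document}
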